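\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SOS}{S_{\rm OS}}

\title{Lower Bounds for Variance-Reduced Algorithms with Exact Function Values in Nonconvex--Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth nonconvex--concave minimax optimization with a compact dual domain under the oracle of Song and Xu. Each round returns exact function values and unbiased, bounded-variance, mean-square-smooth gradients at a batch of points that share one sample. Song and Xu proved that zero-respecting algorithms need $\Omega(\eps^{-6})$ rounds to reach Moreau-envelope stationarity, and asked whether this holds for other algorithms. We show that the answer depends on the ratio $\nu=d/K$ of the total dimension to the batch size, where $2\le K\le d$. With the other problem parameters fixed and positive, and $\eps$ small, every randomized algorithm needs
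\[
\Omega\bigl(\min\{\nu^{3/4}\eps^{-3},\ \eps^{-6}\}\bigr)
\]
rounds, provided that $\nu\ge C\eps^{-28/9}\log d$. An upper bound of the same order, up to a factor $\log^2(1/\eps)$, holds for every $\nu$. Thus, for polynomial batch sizes, the exponent $6$ survives exactly when $\nu\ge\eps^{-4+o(1)}$. We also obtain bounds for nonconvex--strongly-concave problems, which match up to logarithms in a stated range of dimensions and noise levels. The main tool is a martingale estimate that limits how quickly adaptive linear measurements of a Gaussian matrix can reveal the solution of a linear system.
\end{abstract}

\noindent\textbf{Keywords:} nonconvex--concave minimax optimization, oracle lower bounds, variance reduction, exact function values, randomized algorithms

\section{Introduction}

We consider the problem
\[
\min_{x\in X}\Phi(x),\qquad \Phi(x):=\max_{y\in Y}F(x,y),
\]
with a closed convex set $X\subseteq\R^n$, a compact convex set $Y\subseteq\R^p$, and a smooth objective that is concave in $y$. This is the nonconvex--concave (NC--C) setting. We also treat its strongly concave counterpart (NC--SC). The goal is a point at which the Moreau envelope of $\Phi$ has gradient norm at most $\eps$.

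Song and Xu~\cite{SX} showed that variance reduction cannot improve the $\eps^{-6}$ complexity of stochastic NC--C problems for zero-respecting algorithms. Their conclusion asks whether the barrier extends beyond that class. Their oracle answers a whole batch of queries in one round, and it returns the \emph{exact} value of $F$ with each noisy gradient. These features cost nothing in their proof, because function values never unlock a coordinate.

For a general algorithm they do matter. In total dimension $d$ with batches of size $K$, finite differences give a gradient in $O(\nu)$ rounds, where $\nu=d/K$. Values alone therefore give $\widetilde O(\nu\eps^{-3})$ rounds, while sample gradients alone give $O(\eps^{-6})$. One can also combine the two, using values to compute the anchor of a variance-reduced method. The oracle then behaves like a finite sum with $\nu$ terms, and the cost falls to $\widetilde O(\nu^{3/4}\eps^{-3})$ for $\nu\le\eps^{-4}$.

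Our main result is that this combination is optimal among all randomized algorithms, up to logarithms, when $C\eps^{-28/9}\log d\le\nu\le\eps^{-4}$. At the upper end of this range, the $\eps^{-6}$ barrier takes over.

\subsection{Related work}

\paragraph{Nonconvex optimization and exact values.}
Carmon et al.~\cite{CDHS} and Arjevani et al.~\cite{Arj} pass from zero-respecting to randomized algorithms by hiding the coordinates of a chain in random directions. The model of~\cite{Arj} has exact values and same-sample batches, and the dimension is chosen large enough to neutralize them. We use this hiding device for the primal variable.

For convex minimization from exact values alone, dimension-dependent lower bounds appear in~\cite{Ker,ZZQL,WuZO,Dorn}. The closest is that of Dorn et al.~\cite{Dorn}, who treat a value of a quadratic as a rank-one measurement of a Wishart matrix. We also view values as linear measurements, but must handle batches of gradients and many successive subproblems on one matrix. Simchowitz et al.~\cite{SER} used nearly critical spiked Gaussian matrices to prove lower bounds for matrix--vector queries. Our dual block is a nonlinear variant of that ensemble.

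\paragraph{Nonconvex--concave minimax optimization.}
Stochastic methods attain $O(\eps^{-6})$~\cite{SAPD,SPDE}. Matching zero-respecting bounds are due to Q.~Wu et al.~\cite{WGY} under bounded variance and to Song and Xu~\cite{SX} under mean-squared smoothness. We borrow the product weights of~\cite{SX} and their idea of placing a Bernoulli gate on the dual quadratic.

For sums of $N$ functions, Yang et al.~\cite{Cat} obtained the leading term $\widetilde O(N^{3/4}\eps^{-3})$ by combining Catalyst with SVRG. Our upper bound adapts that scheme. W.~Wu et al.~\cite{WuFS} proved a matching finite-sum lower bound for randomized algorithms. Their oracle returns the value of one component, and their dimension may be exponential. Their bound therefore does not determine the cost in a given dimension when exact values of $F$ are available.

\paragraph{Nonconvex--strongly-concave minimax optimization.}
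For condition number $\kappa$, the zero-respecting bounds are $\Omega(\kappa\eps^{-4})$ under bounded variance and $\Omega(\kappa^{3/2}\eps^{-3})$ under mean-squared smoothness~\cite{ZWY,SX}. General randomized algorithms with fresh samples are studied in~\cite{WuFresh}. These results take the worst case over the dimension.

\subsection{Main results and contributions}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{An NC--C lower bound in terms of dimension and batch size.}
For fixed positive problem parameters, small $\eps$, and $\nu\ge C\eps^{-28/9}\log d$, every randomized algorithm needs $\Omega(\min\{\nu^{3/4}\eps^{-3},\eps^{-6}\})$ rounds. Theorem~\ref{thm:lower} gives the dependence on all parameters. As in~\cite{SX}, the hard oracle has exact primal gradients.

\item \textbf{The threshold for the $\eps^{-6}$ barrier.}
The same rate is attainable, up to $\log^2(1/\eps)$, whenever $2\le K\le d$. For polynomial batch sizes, the threshold is therefore $\nu=\eps^{-4+o(1)}$; see Corollary~\ref{cor:main}. This is consistent with~\cite{SX}, since finite differences are not zero-respecting.

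\item \textbf{Complementary NC--SC bounds.}
Theorem~\ref{thm:sc} gives the corresponding bounds on a compact dual domain. When the mean-square-smoothness constant equals the smoothness constant, they give $\widetilde\Theta(\nu^{3/4}\sqrt\kappa\,\eps^{-2})$ for $\nu\le\kappa^2$ and noise level at least $\eps\sqrt\kappa$, subject to the dimension and radius conditions stated there.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Bounds for stochastic NC--C optimization with mean-square-smooth gradients and exact values. Only $\eps$ and $\nu=d/K$ are shown.}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Algorithms & Dimension & Rounds\\
\midrule
\cite{SAPD,SPDE} & randomized & any & $O(\eps^{-6})$\\
\cite{SX} & zero-respecting & $d\asymp\eps^{-2}$ & $\Omega(\eps^{-6})$\\
Theorem~\ref{thm:upper} & randomized & $2\le K\le d$ & $\widetilde O(\min\{\nu^{3/4}\eps^{-3},\eps^{-6}\})$\\
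Theorem~\ref{thm:lower} & all randomized & $\nu\ge C\eps^{-28/9}\log d$ & $\Omega(\min\{\nu^{3/4}\eps^{-3},\eps^{-6}\})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for a coordinate vector. The space $\mathbb S^p$ of symmetric matrices carries the Frobenius inner product, and $P_V$ is the orthogonal projection onto $V$. Unless stated otherwise, $c,C>0$ are universal constants whose values may change.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:frame} builds the hard family. Sections~\ref{sec:ncc} and~\ref{sec:ncsc} give the NC--C and NC--SC results. The appendices contain the analytic estimates, the martingale argument, and the algorithm.

\section{Problem setup and oracle complexity}\label{sec:setup}

\subsection{Problem classes and stationarity}

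\begin{definition}[Function classes]
An NC--C instance with parameters $(L,\Delta,D,d)$ consists of closed convex sets $X\subseteq\R^n$ and $Y\subseteq\R^p$ containing the origin, with $n+p\le d$, and an objective $F$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\nabla F$ is $L$-Lipschitz on $X\times Y$, and each $F(x,\cdot)$ is concave;
\item $\|y\|\le D$ on $Y$, and $\Phi(0)-\inf_X\Phi\le\Delta$.
\end{enumerate}
In an NC--SC instance, each $F(x,\cdot)$ is also $\mu$-strongly concave, with $0<\mu\le L$.
\end{definition}

Let $\phi(x):=\min_{u\in X}\{\Phi(u)+L\|u-x\|^2\}$. The function being minimized is $L$-strongly convex, and we denote its minimizer by $x^+$. Stationarity is measured by
\[
\SOS(x):=\|\nabla\phi(x)\|=2L\|x-x^+\|.
\]

\subsection{Stochastic oracle model}

\begin{definition}[Oracle]
Let $\sigma>0$ and $\bar L\ge L$. At $z\in X\times Y$ the oracle returns $(F(z),g(z;\xi))$, where
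\[
\E g(z;\xi)=\nabla F(z),\quad
\E\|g(z;\xi)-\nabla F(z)\|^2\le\sigma^2,\quad
\E\|g(z;\xi)-g(z';\xi)\|^2\le\bar L^2\|z-z'\|^2 .
\]
\end{definition}

\subsection{Algorithm class and complexity}

\begin{definition}[$K$-batch algorithms]
An algorithm knows $X$, $Y$ and the parameters. In each round it submits at most $K$ feasible points, which are answered with one fresh sample $\xi$. Its batches and its output $\widehat x\in X$ are arbitrary Borel functions of a random seed and the earlier responses. We write $\mathsf N_{\rm C}$ and $\mathsf N_{\rm SC}$ for the least number of rounds that suffices to guarantee $\E\SOS(\widehat x)\le\eps$ on every instance and oracle of the respective class.
\end{definition}

This is the model of~\cite{SX}, with the batch size made explicit and the support restriction removed. We assume $2\le K\le d$ throughout. To treat both classes together, put $\kappa:=(LD/\eps)^2$ in the NC--C case and $\kappa:=L/\mu$ in the NC--SC case. Define
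\begin{equation}\label{eq:params}
\nu:=\frac dK,\quad
\bar\kappa:=\frac{\bar L}{L}\kappa,\quad
\rho:=\min\Bigl\{\bar\kappa,\frac{\sigma\sqrt\kappa}{\eps}\Bigr\},\quad
T_*:=\max\bigl\{1,\min\{\sqrt\kappa,\sqrt\rho\,\nu^{-1/4}\}\bigr\}.
\end{equation}

\section{Common hard-instance framework}\label{sec:frame}

The instance has $m$ stages. To finish a stage, an algorithm must find a vector correlated with the solution of a linear system whose condition number is of order $T^2$. We show that this takes order $T$ units of information, where one unit is either $p/8$ adaptive function values or one whole batch of matrix--vector products.

Fix integers satisfying
\begin{equation}\label{eq:dim}
T\ge T_0,\qquad m\ge40,\qquad p\ge C_0KmT^5\log p ,\qquad p\ge 2.
\end{equation}
Here $T_0\ge10^8$ and $C_0$ are sufficiently large universal constants. The constants $C$ in Appendices~\ref{app:typical}--\ref{app:mart} do not depend on them.

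\subsection{A product-weighted chain with a Gaussian dual block}

Set $\theta:=1-1/T$, $J:=\lceil4T\log T\rceil$ and $\tau^2:=2/(p+1)$, so that $\theta^J\le T^{-4}$. Let $G$ be a centered Gaussian element of $\mathbb S^p$ with covariance $\tau^2\,\mathrm{Id}$, and let
\[
A:=(1+\theta^2)I-\theta G .
\]
For a unit vector $b$, let $b^{(0)}=b,b^{(1)},\dots$ be the Lanczos vectors, obtained by applying Gram--Schmidt to $b,Gb,G^2b,\dots$. Define
\[
w(G,b):=\sum_{i=0}^{J-1}\theta^ib^{(i)} .
\]
This vector has norm at most $\sqrt T$ and inner product $1$ with $b$. It is determined by $b$ and at most $J$ adaptive products with $G$.

Let $n_0:=\lceil800\log p\rceil$. Draw uniform unit vectors $b_1,\dots,b_m\in\R^p$ and $a_1,\dots,a_m\in\R^{n_0}$, independently of each other and of $G$. Write $B:=[b_1\cdots b_m]$ and $w_j:=w(G,b_j)$.

\begin{lemma}[Typical matrices]\label{lem:typical}
With probability at least $0.999$, the following hold for all $j$:
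\begin{gather}
\|G\|\le3,\qquad A\succeq\tfrac12T^{-2}I,\qquad T^2(A-BB^\top)\succeq TBB^\top-4I,\label{eq:spec}\\
\|Aw_j-b_j\|\le\tfrac1{200}T^{-3/2},\qquad \|B^\top w_j-e_j\|\le\tfrac1{30}T^{-1}.\label{eq:res}
\end{gather}
\end{lemma}

We call this event $\mathcal E$. The proof is in Appendix~\ref{app:typical}.

Following~\cite{SX}, let $S(s)$ equal $0$ for $s\le\frac14$, $\sin^2(\frac{2\pi}3(s-\frac14))$ on $[\frac14,1]$, and $1$ for $s\ge1$. Let $W_j(u):=(1-S(u_j))\prod_{i<j}S(u_i)$. We need three more scalar functions:
\[
\chi(s):=\int_0^s\min\{1,(3-|r|)_+\}\,dr,\quad
\lambda(s):=\operatorname{sgn}(s)\bigl(|s|-\tfrac1{20}T^{-3/2}\bigr)_+,\quad
h(s):=\tfrac12\bigl(s-\tfrac1{20}\bigr)_+^2 .
\]
For $x=(x^1,\dots,x^m)\in(\R^{n_0})^m$, put $u_j(x):=\chi(\|x^j\|)\ip{a_j}{x^j}/\|x^j\|$, with value $0$ at $x^j=0$. Then $u_j$ is $1$-Lipschitz, $|u_j|\le5/2$, and $u_j=\ip{a_j}{x^j}$ when $\|x^j\|\le2$. Define
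\begin{align}
\psi(y)&:=\frac{T^2}2\Bigl(y^\top Ay-\sum_{j=1}^m\lambda(\ip{b_j}y)^2\Bigr)+\frac52\|y\|^2,\notag\\
U_j(u,y)&:=\chi\bigl(\sqrt T\ip{b_j}y\bigr)-\frac{3+u_j}6\,h\Bigl(\frac{\ip{w_j}y}{\sqrt T}\Bigr),\notag\\
f(x,y)&:=\sum_{j=1}^m\Bigl[41\bigl(\|x^j\|-\tfrac32\bigr)_+^2-7S(u_j)+W_j(u)U_j(u,y)\Bigr]-\psi(y).\label{eq:f}
\end{align}
At stage $k$, the $\chi$ term drives the dual maximizer toward $w_k$. The $h$ term then pushes $x^k$ along $a_k$. The $\lambda$ terms make the directions $w_j$ nearly flat, and they vanish locally at queries that are almost orthogonal to $b_j$.

\begin{lemma}[Properties of the chain]\label{lem:chain}
Let $\varphi(x):=\max_{\|y\|\le1}f(x,y)$. There is a universal $C_*\ge1$ such that, on $\mathcal E$:
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Concavity.} Each $f(x,\cdot)$ is $1$-strongly concave.
\item \textbf{Smoothness.} On $\{\|y\|\le1\}$, $f$ is $C_*$-smooth as a function of $(x,Ty)$.
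\item \textbf{Initial gap.} $\varphi(0)-\inf\varphi\le8m$.
\item \textbf{Gradient barrier.} The function $\varphi$ is differentiable, and $\|\nabla\varphi(x)\|>10^{-4}$ whenever $u_m(x)\le5/8$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:chain}.

\subsection{Adaptive linear measurements}

Let $\cF$ be a $\sigma$-field and $V\subseteq\mathbb S^p$ a random subspace. Call $(\cF,V)$ a \emph{Gaussian state} if $V$ and $P_VG$ are $\cF$-measurable and, given $\cF$, the matrix $G-P_VG$ is centered Gaussian on $V^\perp$ with covariance $\tau^2\,\mathrm{Id}$.

Two operations preserve this property. One adjoins a variable independent of $(\cF,G)$. The other is an \emph{exposure step}, which enlarges $V$ to an $\cF$-measurable subspace $V'$ and adjoins $P_{V'}G$. We allow idle steps, with $V'=V$. Exposing $y^\top Gy$ adds the matrix $yy^\top$. Exposing $Gy$ adds the space $\{yv^\top+vy^\top:v\in\R^p\}$, of dimension at most $p$.

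Set $M:=\lfloor10^{-8}T\rfloor$, $\ell:=\lfloor p/(8K)\rfloor$ and $t_1:=M\ell$.

\begin{lemma}[The solution remains hidden]\label{lem:mart}
Let $(\cF_t,V_t)_{t=0}^{t_1}$ be obtained from a Gaussian state by exposure steps. Suppose that $\dim V_{t_1}\le3mKJp$, and that step $t$ adds at most $K$ dimensions unless $\ell$ divides $t-1$. Let $b$ be an $\cF_0$-measurable uniform unit vector independent of $(V_0,G)$. Then any $\cF_{t_1}$-measurable points $y_1,\dots,y_{p^2}$ of the unit ball satisfy
\[
\Pr\Bigl(\max_i\ip{w(G,b)}{y_i}\ge\sqrt T/20\Bigr)\le\frac1{100}.
\]
\end{lemma}

This is the main technical statement, and it is proved in Appendix~\ref{app:mart}. Each of the $M$ exceptional steps may expose a full batch of products. The space $V_0$ may contain everything measured during earlier stages.

\subsection{Stochastic revelation of the stages}

For $q\in(0,1]$ and $\omega\sim\operatorname{Bernoulli}(q)$, equip $f$ with exact values and the sample gradient
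\begin{equation}\label{eq:oracle}
\nabla f(x,y)+\Bigl(\frac\omega q-1\Bigr)\bigl(0,\;T^2\theta Gy\bigr),\qquad\|y\|\le1 .
\end{equation}
A round is \emph{successful} if $\omega=1$. Otherwise the product $Gy$ cancels from~\eqref{eq:oracle}.

\begin{lemma}[Progress bound]\label{lem:progress}
If a $K$-batch algorithm uses $N\le\frac1{80}mM\min\{\ell,1/q\}$ rounds of this oracle, then $\Pr(u_m(\widehat x)<1/4)\ge0.87$. The probability includes the draw of the instance.
\end{lemma}

\begin{proof}
Extend the algorithm so that it queries $(\widehat x,0)$ in every round after the $N$th. Divide the rounds into consecutive \emph{windows}. A new window starts at every successful round, and also whenever the current window has reached length $\ell$. The expected number of windows that meet the first $N+1$ rounds is at most $1+Nq+N/\ell\le mM/20$. With probability at least $0.9$, this number is at most $mM/2$. From now on, condition on the seed and the Bernoulli sequence, which fixes the windows.

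\emph{An ideal run.}
Obtain $f_k$ from~\eqref{eq:f} by making three changes: replace $S(u_j)$ by $0$ for $j\ge k$, also inside the weights; delete the $\lambda$ terms with $j>k$; and delete the $h$ term with $j=k$. The response of~\eqref{eq:oracle} for $f_k$, including the value, is determined by the query and by
\[
(a_j,w_j)_{j<k},\qquad (b_j)_{j\le k},\qquad y^\top Gy,\qquad \omega,\qquad \omega Gy .
\]

The ideal run has stages $k=1,\dots,m$. Stage $k$ begins at the first unanswered round. It is allotted the rest of the current window and the next $M-1$ windows, and it treats these rounds in order. If a batch contains a point with $\ip{w_k}y\ge\sqrt T/20$, the stage ends and leaves that batch unanswered. Otherwise the batch is answered using $f_k$. A stage is \emph{complete} if it answers all its allotted rounds.

This run can be carried out by exposure steps. At the start of stage $k$, adjoin $b_k$ and, if $k>1$, $a_{k-1}$. Then expose the products that determine $w_k$. In an answered round, expose $Gy$ at all queries if the round is successful, and $y^\top Gy$ otherwise. Every decision is measurable when it is made, and unused steps can be left idle. Each stage therefore ends in a Gaussian state. It adds at most $Jp+M(Kp+\ell K)\le3KJp$ dimensions.

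\emph{Most stages are complete.}
Take the state at the start of stage $k$, after adjoining $b_k$ and $a_{k-1}$ but before exposing anything for $w_k$. From this state, answer \emph{all} allotted rounds using $f_k$. This does not require $w_k$. Pad each window with idle steps to length $\ell$. Only the first round of a window can be successful, and there are at most $M\ell K\le p^2$ queries. Lemma~\ref{lem:mart} therefore applies with $b=b_k$.

With probability at least $0.99$, none of these queries would end the stage, and then the stage is complete. By Markov's inequality, at least $m/2$ stages are complete with probability at least $0.98$. In that case the first $mM/2$ windows are fully answered.

\emph{Comparison with the real run.}
The ideal run answers at most $mM\ell K\le mTp$ queries. Stages $1,\dots,j$ do not use $a_j$, and stages $1,\dots,j-1$ do not use $b_j$. A uniform unit vector $a\in\R^r$ satisfies $\Pr(\ip av\ge s)\le e^{-rs^2/2}$ for $\|v\|\le1$ and $s>0$. Hence, except with probability
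\[
m^2Tp\bigl(e^{-n_0/200}+2e^{-p/(800T^3)}\bigr)\le0.01,
\]
every query answered in any stage $k$ has $u_j<\frac14$ for all $j\ge k$ and $|\ip{b_j}y|<\frac1{20}T^{-3/2}$ for all $j>k$. Near such a query, $f=f_k$. By induction, the real and ideal runs agree on all answered rounds.

The three exceptional events have total probability at most $0.13$. Outside them, round $N+1$ is answered in some stage $k\le m$, so $u_m(\widehat x)<1/4$.
\end{proof}

\section{The stochastic NC--C bounds}\label{sec:ncc}

\subsection{Objective and stochastic oracle}

With $\kappa$ and $\rho$ as in~\eqref{eq:params}, set
\[
\beta:=\frac{8\cdot10^4C_*\eps}{L},\quad
\alpha:=\frac{L\beta^2}{2C_*}=:\frac{C_\alpha\eps^2}L,\quad
R:=\frac{\eps\sqrt\kappa}L,\quad
m:=\Bigl\lfloor\frac\Delta{8\alpha}\Bigr\rfloor,\quad
p:=\Bigl\lfloor\frac d2\Bigr\rfloor .
\]
Here $C_\alpha\ge1$ is universal, and $R=D$ in the NC--C case. Take $X=\R^{mn_0}$, $Y=\{y\in\R^p:\|y\|\le R\}$ and
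\[
F(x,y):=\alpha f(x/\beta,y/R).
\]
Use the correspondingly rescaled oracle~\eqref{eq:oracle}, with $q:=\min\{1,(6C_\alpha T^2/\rho)^2\}$.

\begin{lemma}[Admissibility and stationarity barrier]\label{lem:adm}
Assume~\eqref{eq:dim} and $T\le R/\beta$. On $\mathcal E$:
\begin{enumerate}[label=(\roman*),nosep]
\item $F$ is $L/2$-smooth and $L/\kappa$-strongly concave in $y$. Its initial gap is at most $\Delta$, and its total dimension is at most $d$.
\item The oracle is unbiased, with variance at most $\sigma^2$ and mean-square-smoothness constant at most $\bar L$.
\item If $u_m(x/\beta)<1/4$, then $\SOS(x)>4\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}, the smoothness constant is at most $\alpha C_*\max\{\beta^{-2},T^2R^{-2}\}=L/2$. The concavity modulus is at least $\alpha/R^2=C_\alpha L/\kappa$, and the gap is at most $8m\alpha$. Also $mn_0\le p$ by~\eqref{eq:dim}. This proves (i).

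The noise is $(\omega/q-1)\alpha R^{-2}T^2\theta Gy$. It is centered and linear in $y$. Since $\|G\|\le3$ and $(1-q)/q\le\rho^2/(6C_\alpha T^2)^2$, its root-mean-square Lipschitz constant is at most $\rho L/(2\kappa)\le\bar L/2$. Its root-mean-square norm is thus at most $\rho LR/(2\kappa)\le\sigma/2$. This proves (ii).

For (iii), suppose that $\SOS(x)\le4\eps$. Then $\|x^+-x\|/\beta\le2\eps/(L\beta)\le3/8$, so $u_m(x^+/\beta)\le5/8$. The optimality of $x^+$ and Lemma~\ref{lem:chain}(iv) give $\SOS(x)=\|\nabla\Phi(x^+)\|>10^{-4}\alpha/\beta=4\eps$, a contradiction.
\end{proof}

\subsection{Complexity lower bound}

\begin{proposition}[Lower bound for the constructed family]\label{prop:family}
There are universal $c,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
\kappa\ge C,\qquad \frac{L\Delta}{\eps^2}\ge C,\qquad \nu\ge C\,\frac{L\Delta}{\eps^2}\,T_*^5\log d .
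\end{equation}
Then every $K$-batch algorithm that uses at most
\begin{equation}\label{eq:lower}
c\,\frac{L\Delta}{\eps^2}\,\min\bigl\{\nu\sqrt\kappa,\ \nu^{3/4}\sqrt\rho,\ \rho^2\bigr\}
\end{equation}
rounds has $\E\SOS(\widehat x)>\eps$ on some instance with the properties in Lemma~\ref{lem:adm}.
\end{proposition}

\begin{proof}
We have $R/\beta=c_1\sqrt\kappa$ for a universal $c_1$. Choose $T:=\max\{T_0,\lfloor c_1T_*\rfloor\}$, which is within universal factors of $T_*$. For large $C$, condition~\eqref{eq:range} implies $T\le R/\beta$ and~\eqref{eq:dim}.

The budget allowed by Lemma~\ref{lem:progress} is then at least a universal multiple of
\[
\frac{L\Delta}{\eps^2}\,T_*\min\{\nu,\rho^2/T_*^4\}.
\]
If $\rho^2\le\nu$, then $T_*=1$ and this equals $L\Delta\rho^2/\eps^2$. Otherwise $T_*^4\le\rho^2/\nu$, and it equals $L\Delta\eps^{-2}\min\{\nu\sqrt\kappa,\nu^{3/4}\sqrt\rho\}$. In both cases the budget covers~\eqref{eq:lower}.

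By Lemmas~\ref{lem:typical} and~\ref{lem:progress}, the events $\mathcal E$ and $\{u_m(\widehat x/\beta)<1/4\}$ hold together with probability above $1/2$. Hence some fixed instance in $\mathcal E$ gives the second event probability at least $1/2$. On that instance, $\E\SOS(\widehat x)\ge2\eps$.
\end{proof}

\begin{theorem}[NC--C lower bound]\label{thm:lower}
Let $\kappa=(LD/\eps)^2$ and assume~\eqref{eq:range}. Then $\mathsf N_{\rm C}$ is at least~\eqref{eq:lower}. In particular, if also $\sigma\le\bar LD$ and $\nu\ge L^2D^2\sigma^2\eps^{-4}$, then
\[
\mathsf N_{\rm C}\ge c\,L^3D^2\Delta\sigma^2\eps^{-6}.
\]
\end{theorem}

\begin{proof}
Since $R=D$, the instances of Proposition~\ref{prop:family} belong to the class. Under the extra assumptions, $\rho^2=L^2D^2\sigma^2\eps^{-4}\le\nu$, so the minimum in~\eqref{eq:lower} is $\rho^2$.
\end{proof}

\subsection{A matching upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
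In either class, suppose that $\kappa\ge1$ and $L\Delta\ge\eps^2$. Put $\Lambda:=\log(2+\kappa+L\Delta/\eps^2+LD/\eps)$. There is a $K$-batch algorithm with $\E[\SOS(\widehat x)^2]\le\eps^2$ whose number of rounds is at most
\begin{equation}\label{eq:upper}
C\Lambda^2\,\frac{L\Delta}{\eps^2}\,\min\Bigl\{\nu\sqrt\kappa,\ \ \nu+\nu^{3/4}\sqrt{\bar\kappa},\ \ \bar\kappa^2+\frac{\kappa\sigma^2}{\eps^2}\Bigr\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{corollary}[Tight rate and threshold]\label{cor:main}
In the NC--C class, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sigma=\bar LD/4$, the largest noise level allowed in~\cite{SX}, then under~\eqref{eq:range} the two bounds agree in all parameters up to a factor $C\Lambda^2$.
\item Fix $L,\bar L,D,\Delta,\sigma$, and let $c,C$ depend on them. For all sufficiently small $\eps$,
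\[
c\min\{\nu^{3/4}\eps^{-3},\eps^{-6}\}\le\mathsf N_{\rm C}\le C\min\{\nu^{3/4}\eps^{-3},\eps^{-6}\}\log^2(1/\eps).
\]
The first inequality assumes $\nu\ge C\eps^{-28/9}\log d$. The second holds for all $\nu\ge1$.
\item In the setting of (ii), suppose that $K\le\eps^{-O(1)}$. Then $\mathsf N_{\rm C}=\eps^{-6+o(1)}$ if and only if $\nu\ge\eps^{-4+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) and (ii), the quantities $\rho$, $\bar\kappa$ and $\sigma\sqrt\kappa/\eps$ have the same order. If $\nu\le\bar\kappa^2$, the additive $\nu$ in~\eqref{eq:upper} is at most $\nu^{3/4}\sqrt{\bar\kappa}$. Otherwise both minima have order $\bar\kappa^2$. The two minima therefore always have the same order.

In (ii), $\kappa\asymp\rho\asymp\eps^{-2}$ and $T_*\asymp\max\{1,\eps^{-1}\nu^{-1/4}\}$. The last condition in~\eqref{eq:range} reduces to $\nu\ge C\eps^{-2}\log d$ and $\nu^{9/4}\ge C\eps^{-7}\log d$. Both follow from the stated assumption. That assumption holds for small $\eps$ when $K$ is polynomial and $\nu\ge\eps^{-4+o(1)}$, so (iii) follows from (ii).
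\end{proof}

\section{Stochastic NC--SC bounds}\label{sec:ncsc}

The hard family is already strongly concave, so it applies to NC--SC problems with the radius $R$ determined by $\mu$.

\begin{theorem}[NC--SC bounds]\label{thm:sc}
Let $\kappa=L/\mu$. Assume $D\ge\eps/\sqrt{L\mu}$ and~\eqref{eq:range}. Then $\mathsf N_{\rm SC}$ lies between~\eqref{eq:lower} and~\eqref{eq:upper}. If in addition $\sigma\ge\eps\bar\kappa/\sqrt\kappa$ and $\nu\le\bar\kappa^2$, then, up to a factor $C\Lambda^2$, it equals
\[
\frac{L\Delta}{\eps^2}\min\Bigl\{\nu\sqrt{L/\mu},\ \nu^{3/4}\sqrt{\bar L/\mu}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Here $R=\eps/\sqrt{L\mu}\le D$ and $L/\kappa=\mu$, so the instances of Proposition~\ref{prop:family} belong to the class. Theorem~\ref{thm:upper} gives the upper bound. The additional assumptions give $\rho=\bar\kappa$ and $\nu\le\nu^{3/4}\sqrt{\bar\kappa}\le\bar\kappa^2$, which proves the last claim.
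\end{proof}

\section{Conclusion}

With exact function values and polynomial batch sizes, the $\eps^{-6}$ barrier of Song and Xu holds for all randomized algorithms once $d/K$ has order $\eps^{-4}$. It fails when $d/K$ is polynomially smaller. Down to $d/K\asymp\eps^{-28/9}\log d$, the rate that replaces it is $(d/K)^{3/4}\eps^{-3}$, up to logarithms.

Three gaps remain. The exponent $28/9$ comes from using one matrix for all stages, and we do not know the rate below it. We have not determined the dependence on $\sigma$ when $\sigma$ is far from $\bar LD$. In the NC--SC case, our bounds need not match when $d/K>\bar\kappa^2$.

\appendix

\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

Each of the five probabilistic estimates below holds with probability at least $1-10^{-4}$ for a suitable $C$.

\paragraph{Spectral bounds.}
For unit vectors $y,y'$,
\[
\E(y^\top Gy-y'^\top Gy')^2=2\tau^2(1-\ip y{y'}^2)\le\frac4p\|y-y'\|^2 .
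\]
The Sudakov--Fernique inequality~\cite[Theorem~2.2.3]{AT} states that, of two Gaussian processes with equal means, the one with larger mean-square increments has the larger expected supremum. We compare $y^\top Gy$ with $2p^{-1/2}\ip\zeta y$, where $\zeta\sim N(0,I_p)$. This gives $\E\lambda_{\max}(\pm G)\le2$, and Gaussian concentration gives $\|G\|\le2+C/\sqrt p$. Since $1+\theta^2-2\theta=T^{-2}$, the first two claims in~\eqref{eq:spec} follow.

Now condition on $B$. Let $\Pi$ project onto its range, and put $s:=1+1/T$. The same comparison gives
\begin{align*}
\E\lambda_{\max}(\theta G+s\Pi)
&\le\E\max_{0\le r\le1}\Bigl[\frac{2\theta}{\sqrt p}\bigl(r\|\zeta\|+\|\Pi\zeta\|\bigr)+s(1-r^2)\Bigr]\\
&\le s+\frac{\theta^2}s+2\sqrt{m/p}\ \le\ 1+\theta^2+\frac3{T^2}+2\sqrt{m/p}.
\end{align*}
The last step uses $s+\theta^2/s-1-\theta^2=(s-1)(s-\theta^2)/s$. By concentration, this eigenvalue exceeds its mean by at most $C/\sqrt p$.

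The singular values of a standard Gaussian $p\times m$ matrix lie within $\sqrt m+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$~\cite[Theorem~II.13]{DS}. Normalizing its columns produces $B$. Hence $BB^\top\preceq(1+C\sqrt{m/p})\Pi$. By~\eqref{eq:dim}, we get $\theta G+sBB^\top\preceq(1+\theta^2+4T^{-2})I$, which is the third claim.

\paragraph{Lanczos vectors.}
For $b$ independent of $G$, the tridiagonal model~\cite{Tro,DE} states that
\[
Gb^{(i)}=\beta_ib^{(i-1)}+\alpha_ib^{(i)}+\beta_{i+1}b^{(i+1)},
\]
where $\beta_0=0$, $\alpha_i\sim N(0,\tau^2)$, and $(p+1)\beta_i^2$ is chi-squared with $p-i$ degrees of freedom for $i\ge1$. Since $J\le\sqrt p$, a union bound gives $|\alpha_i|,|\beta_{i+1}-1|\le C\sqrt{\log p/p}$ for all $i<J$ and all $m$ starting vectors.

If these coefficients were exactly $0$ and $1$, then $Aw(G,b)$ would equal $b+\theta^{J+1}b^{(J-1)}-\theta^Jb^{(J)}$. Therefore
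\[
\|Aw_j-b_j\|\le2T^{-4}+C\sqrt{T\log p/p}.
\]
Finally, $b_i$ is independent of $w_j$ for $i\ne j$. The spherical cap bound gives $|\ip{b_i}{w_j}|\le C\sqrt{T\log p/p}$ for all such pairs. Since $\ip{b_j}{w_j}=1$, we get $\|B^\top w_j-e_j\|\le C\sqrt{mT\log p/p}$. Both bounds in~\eqref{eq:res} now follow from~\eqref{eq:dim}. \qed

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We use the following properties of the weights, proved in~\cite[Appendix~A]{SX}. They satisfy $W_j\ge0$ and $\sum_jW_j\le1$, and for all $v,u,u'\in\R^m$,
\begin{equation}\label{eq:weights}
\Bigl\|\sum_jv_j\nabla W_j(u)\Bigr\|\le9\|v\|_\infty,\quad
\Bigl\|\sum_jv_j\bigl(\nabla W_j(u)-\nabla W_j(u')\bigr)\Bigr\|\le53\|v\|_\infty\|u-u'\|.
\end{equation}
In particular, $\sum_j|W_j(u)-W_j(u')|\le9\|u-u'\|$.

Direct differentiation gives $0\le S'\le3$, $(S')^2\ge16S(1-S)$ and $\sum_i|\partial_jW_i(u)|\le2S'(u_j)$. Put $r_j:=\ip{w_j}y/\sqrt T$. Let $g_j$ be the derivative of $\sum_i[W_iU_i-7S(u_i)]$ with respect to $u_j$. For $\|y\|\le1$ we have $|r_i|\le1$ and $|U_i|\le3$, so
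\begin{equation}\label{eq:gj}
-40\le g_j\le-S'(u_j)-\tfrac16W_jh(r_j)\le0,\qquad g_j=0\ \text{ if }u_j\ge1 .
\end{equation}

\paragraph{(i) Concavity.}
The function $s^2-\lambda(s)^2$ is convex and nonnegative. By~\eqref{eq:spec}, so is
\begin{equation}\label{eq:psi}
\psi(y)-\tfrac12\|y\|^2-\tfrac T2\|B^\top y\|^2 .
\end{equation}
Since $\chi'$ is $1$-Lipschitz, each function $\frac T2s^2-W_j\chi(\sqrt Ts)$ is convex. Also $h$ is convex and $3+u_j>0$. Thus $f(x,\cdot)$ is $1$-strongly concave on all of $\R^p$.

\paragraph{(ii) Smoothness.}
The function $\psi$ is convex, and $\frac{T^2}2y^\top Ay+\frac52\|y\|^2-\psi(y)$ is convex. Hence $\psi$ is $6T^2$-smooth.

In the variables $(u,Ty)$, on the set where $\|u\|_\infty\le3$ and $\|y\|\le1$, each $U_j$ is bounded and has a bounded, Lipschitz gradient, with universal constants. By~\eqref{eq:weights} and its consequence, the gradient $\sum_jU_j\nabla W_j+\sum_jW_j\nabla U_j$ is $C$-Lipschitz.

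The map $x\mapsto u$ acts blockwise, and each $u_j$ has a $C$-Lipschitz gradient of norm at most $1$. Since $|g_j|\le40$, composing with this map preserves $C$-smoothness. The penalty in~\eqref{eq:f} is $82$-smooth.

\paragraph{(iii) Initial gap.}
We have $\varphi(x)\ge f(x,0)\ge-7m$ and $\varphi(0)\le3$.

\paragraph{(iv) Gradient barrier.}
\emph{Step 1: The dual maximizer.}
Let $y$ maximize $f(x,\cdot)$ over $\R^p$, and put $s:=B^\top y$. From $f(x,y)\ge f(x,0)$ and~\eqref{eq:psi},
\[
\|y\|^2+T\|s\|^2\le2\psi(y)\le2\sqrt T\|s\| .
\]
Thus $\|y\|\le1$ and $\sqrt T\|s\|\le2$. So $y$ is also the constrained maximizer, and Danskin's theorem gives $\nabla\varphi(x)=\nabla_xf(x,y)$. Moreover, $\chi'(\sqrt Ts_j)=1$ for all $j$. With $\lambda$ applied entrywise, the optimality condition is
\[
T^2Ay-T^2B\lambda(s)+5y=\sqrt T\sum_jW_jb_j-\sum_jW_j\frac{3+u_j}6h'(r_j)\frac{w_j}{\sqrt T}.
\]

Suppose that $W_k\ge0.9$, and take the inner product with $w_k/\sqrt T$. By~\eqref{eq:res}, the left side becomes
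\[
T^{3/2}\bigl[\ip{Aw_k-b_k}y+s_k-\lambda(s_k)-\ip{B^\top w_k-e_k}{\lambda(s)}\bigr]+5r_k
\le\tfrac1{200}+\tfrac1{20}+\tfrac1{15}+5r_k .
\]
The right side is at least $W_k-\frac1{30}-(r_k)_+-(1-W_k)$. Hence $5r_k+(r_k)_+\ge0.6$, and $r_k\ge0.1$. We conclude that
\begin{equation}\label{eq:push}
W_k\ge0.9\quad\Longrightarrow\quad h(r_k)\ge1/800 .
\end{equation}

\emph{Step 2: The primal gradient.}
Suppose that $u_m\le5/8$ and $\|\nabla\varphi(x)\|\le10^{-4}$. If $\|x^j\|\ge2$, the penalty gradient in block $j$ has norm at least $41$, while the remaining part has norm at most $40$. So $\|x^j\|<2$ for all $j$.

The gradient in block $j$ is then $g_ja_j+\gamma_jx^j/\|x^j\|$, where $\gamma_j\ge0$ and the second term is absent unless $\|x^j\|>3/2$. If both terms are nonzero, then $u_j<1$ and $\ip{a_j}{x^j}/\|x^j\|\le2/3$. Since $g_j\le0$, the block has squared norm at least $g_j^2/2$ in every case. Therefore $\sum_jg_j^2\le2\cdot10^{-8}$.

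As in~\cite{SX}, let $k$ be the first index with $S(u_k)\le1/2$. It exists because $S(5/8)=1/2$. Then
\[
W_k\ge1-S(u_k)-\sum_{j<k}(1-S(u_j))\ge1-2\sum_jS(u_j)(1-S(u_j))\ge1-\tfrac18\sum_jg_j^2\ge0.9 .
\]
By~\eqref{eq:gj} and~\eqref{eq:push}, $|g_k|\ge0.9/4800>\sqrt2\cdot10^{-4}$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

We construct a martingale $v_t$ that is short at time $t_1$. After $J+1$ further measurements, made only for the analysis, it nearly solves $Av=b$. The increments after time $t_1$ are almost orthogonal to every $y_i$.

\paragraph{Setup.}
Write $G_t:=P_{V_t}G$ and $Z_t:=G_t-G_{t-1}$. Define
\[
v_0:=b,\qquad \delta_t:=\theta Z_tv_{t-1},\qquad v_t:=v_{t-1}+\delta_t .
\]
For $t_1<t\le t_2:=t_1+J+1$, let step $t$ expose $Gv_{t-1}$. Then $(v_t)_{t\le t_2}$ is a martingale with finite moments of all orders.

Let $(E_{t,i})_i$ be an $\cF_{t-1}$-measurable orthonormal basis of $V_t\cap V_{t-1}^\perp$. Put
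\[
\Sigma_t:=\tau^2\sum_iE_{t,i}^2=\E[Z_t^2\mid\cF_{t-1}],\qquad Q_t:=\tau^2\sum_EE^2,
\]
where $E$ runs over an orthonormal basis of $V_t$. These sums do not depend on the bases, and $Q_t=Q_{t-1}+\Sigma_t$. Over an orthonormal basis of $\mathbb S^p$ one has $\sum E^2=\frac{p+1}2I$. Hence
\[
0\preceq Q_t\preceq I,\qquad \E[(G-G_t)^2\mid\cF_t]=I-Q_t .
\]
With $\Gamma:=10mKJ$, we have $\tr Q_t=\tau^2\dim V_t\le\Gamma$ for $t\le t_2$. Also $\E\|G_t\|_F^2=\E\|G\|_F^2-\E\|G-G_t\|_F^2=\E\tr Q_t\le\Gamma$.

\paragraph{Step 1: The martingale grows slowly.}
Let $n_t:=\E\|v_t\|^2$. For $1\le s\le t$, conditional Jensen gives
\[
\E\,v_t^\top\Sigma_sv_t\ge\E\,v_{s-1}^\top\Sigma_sv_{s-1}=\theta^{-2}\E\|\delta_s\|^2 .
\]
Summing over $s$ yields
\begin{equation}\label{eq:mass}
0\le\E\,v_t^\top(I-Q_t)v_t\le n_t-\theta^{-2}(n_t-1)\le1 .
\end{equation}
In particular, $n_t\le(1-\theta^2)^{-1}\le T$ for all $t\le t_2$.

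Let $s<t_1$ be a multiple of $\ell$, and set $\Theta:=n_{s+\ell}-n_s$. For $s+2\le t\le s+\ell$ we have $\|\Sigma_t\|\le\tau^2K\le1/(4\ell)$ and $\E\|v_{t-1}-v_s\|^2\le\Theta$. Split $v_{t-1}=v_s+(v_{t-1}-v_s)$. The second part vanishes at the exceptional step $t=s+1$. Minkowski's inequality and~\eqref{eq:mass} give
\[
\sqrt\Theta\le\Bigl(\sum_{t=s+1}^{s+\ell}\E\,v_{t-1}^\top\Sigma_tv_{t-1}\Bigr)^{1/2}
\le\bigl(\E\,v_s^\top(I-Q_s)v_s\bigr)^{1/2}+\sqrt{\Theta/4}\le1+\tfrac12\sqrt\Theta .
\]
Thus $\Theta\le4$, and
\begin{equation}\label{eq:short}
\E\|v_{t_1}\|^2\le1+4M\le10^{-7}T .
\end{equation}

\paragraph{Step 2: Two error sums.}
For a $p\times p$ matrix $H$, let $H\otimes v$ be the tuple of matrices $(H^\top e_jv^\top)_{j\le p}$. Then $\ip{H\otimes v}{H'\otimes v'}=\ip H{H'}\ip v{v'}$. Let $\Pi_t$ project each member of a tuple onto $V_t\cap V_{t-1}^\perp$. If $H$ is fixed before $Z_t$ is drawn, the conditional mean of $\|H\delta_t\|^2$ is
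\begin{equation}\label{eq:tensor}
\theta^2\tau^2\sum_i\|HE_{t,i}v_{t-1}\|^2=\theta^2\tau^2\|\Pi_t(H\otimes v_{t-1})\|^2 .
\end{equation}
The projections $\Pi_t$ are predictable and mutually orthogonal. By Jensen's and Bessel's inequalities, every square-integrable martingale $\mathcal M_t$ of tuples satisfies
\begin{equation}\label{eq:bessel}
\sum_t\E\|\Pi_t\mathcal M_{t-1}\|^2\le\sum_t\E\|\Pi_t\mathcal M_{t_2}\|^2\le\E\|\mathcal M_{t_2}\|^2 .
\end{equation}

\emph{First sum.}
Let $\widetilde G$ be a copy of $G$ independent of everything else. Put $\widetilde G_t:=P_{V_t}\widetilde G$, with $V_{t_2+1}:=V_{t_2}$. Then $\widetilde G_{t+1}\otimes v_t$ is a martingale for the filtration $\cF_t\vee\sigma(\widetilde G_{t+1})$. To see this, average first over $\widetilde G_{t+1}-\widetilde G_t$ and then over $Z_t$. Since $\E[\widetilde G_t^2\mid\cF_{t_2}]=Q_t$, equations~\eqref{eq:tensor} and~\eqref{eq:bessel} give
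\begin{equation}\label{eq:sum1}
\sum_t\E\,\delta_t^\top Q_t\delta_t=\sum_t\E\|\widetilde G_t\delta_t\|^2
\le\tau^2\E\bigl[\tr Q_{t_2}\,\|v_{t_2}\|^2\bigr]\le\tau^2\Gamma T .
\end{equation}

\emph{Second sum.}
Let $\varsigma$ be the first $t\ge0$ with $\|G_t\|_F^2>1000\Gamma$, or $t_2$ if there is none. Since $\|G_t\|_F$ is nondecreasing, $\Pr(\varsigma<t_2)\le10^{-3}$. The process $G_t\otimes v_t-\mathcal C_t$ is a martingale, where
\[
\mathcal C_t:=\theta\tau^2\sum_{s\le t}\sum_iE_{s,i}\otimes E_{s,i}v_{s-1}.
\]
By orthonormality, $\|\mathcal C_t\|^2=\theta^2\tau^2\sum_{s\le t}v_{s-1}^\top\Sigma_sv_{s-1}$. This is nondecreasing and has mean at most $\tau^2T$. At most $\Gamma/\tau^2$ of the $\Pi_t$ are nonzero, so $\sum_t\E\|\Pi_t\mathcal C_{t-1}\|^2\le\Gamma T$.

A Gaussian scalar of any mean has fourth moment at most three times its squared second moment. Apply this and Cauchy--Schwarz to the entries of $Z_t$ and $v_t$, conditionally on $\cF_{t-1}$. We get
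\[
\sum_t\E\|Z_t\|_F^2\|v_t\|^2\le3\sum_t\E\bigl[\tr\Sigma_t\,\|v_t\|^2\bigr]\le3\E\bigl[\tr Q_{t_2}\,\|v_{t_2}\|^2\bigr]\le3\Gamma T .
\]
When $\varsigma\ge1$, we have $\|G_\varsigma\|_F^2\le1000\Gamma+\|Z_\varsigma\|_F^2$. The case $\varsigma=0$ contributes at most $\Gamma$ to $\E\|G_\varsigma\otimes v_\varsigma\|^2$. This expectation is therefore at most $1004\Gamma T$. Applying~\eqref{eq:bessel} to the martingale stopped at $\varsigma$ gives
\begin{equation}\label{eq:sum2}
\E\sum_{t\le\varsigma}\|G_{t-1}\delta_t\|^2\le2\tau^2\bigl(\E\|G_\varsigma\otimes v_\varsigma-\mathcal C_\varsigma\|^2+\Gamma T\bigr)\le C\tau^2\Gamma T .
\end{equation}

\paragraph{Step 3: The martingale nearly solves the system.}
Let $H_t:=I-\theta G_t+\theta^2Q_t$. This is an analogue of the Bethe Hessian of a graph~\cite{SKZ}, with $Q_t$ in the role of the degree matrix. Expanding gives
\[
H_tv_t-H_{t-1}v_{t-1}=\theta^2Q_t\delta_t-\theta G_{t-1}\delta_t-\theta^2(Z_t^2-\Sigma_t)v_{t-1}.
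\]
Each of the three terms is a martingale difference. The first is controlled by~\eqref{eq:sum1}, since $Q_t^2\preceq Q_t$. The second is controlled by~\eqref{eq:sum2} up to time $\varsigma$. For the third, condition on $\cF_{t-1}$ and drop the time indices. The Gaussian Poincar\'e inequality gives
\[
\E\|(Z^2-\Sigma)v\|^2\le2\tau^2\sum_i\E\bigl(\|E_iZv\|^2+\|ZE_iv\|^2\bigr)=4\,\E\,(Zv)^\top\Sigma\,Zv .
\]
Since $\Sigma_t\preceq Q_t$, this term is also controlled by~\eqref{eq:sum1}. The independence of $b$ gives $\E\|H_0b-b\|^2=\E\|H_0-I\|_F^2/p\le4\Gamma/p$. Altogether,
\begin{equation}\label{eq:H}
\E\bigl[\|H_{t_2}v_{t_2}-b\|^2\,\mathbf 1\{\varsigma=t_2\}\bigr]\le C\Gamma T/p .
\end{equation}

For $t>t_1$, every symmetric matrix orthogonal to $V_t$ annihilates $v_{t-1}$. Hence $\delta_{t+1}=\theta Z_{t+1}\delta_t$ and $\E\|\delta_{t+1}\|^2\le\theta^2\E\|\delta_t\|^2$. By~\eqref{eq:mass}, $\E\|\delta_{t_1+1}\|^2\le1$. So $\E\|\delta_{t_2}\|^2\le\theta^{2J}\le T^{-8}$. The same annihilation property gives
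\[
(A-H_{t_2})v_{t_2}=\theta^2(I-Q_{t_2})\delta_{t_2}-\theta(G-G_{t_2})\delta_{t_2},
\]
whose mean square is at most $4T^{-8}$. Combining this with~\eqref{eq:H}, we obtain, with probability at least $0.998$,
\begin{equation}\label{eq:solve}
\|Av_{t_2}-b\|\le C\bigl(\sqrt{\Gamma T/p}+T^{-4}\bigr).
\end{equation}

\paragraph{Step 4: Conclusion.}
For $t>t_1$ and given $\cF_{t-1}$, each $\ip{\delta_t}{y_i}$ is centered Gaussian with standard deviation at most $\tau\|v_{t-1}\|$. The Gaussian maximal inequality gives $\E\max_i|\ip{\delta_t}{y_i}|\le C\sqrt{T\log p/p}$. Summing over $t$ and using Markov's inequality, we get, with probability at least $0.999$,
\[
\max_i|\ip{v_{t_2}-v_{t_1}}{y_i}|\le CJ\sqrt{T\log p/p}.
\]
By~\eqref{eq:short}, $\|v_{t_1}\|\le\sqrt T/100$ with probability at least $0.999$.

The pair $(G,b)$ has the law of $(G,b_1)$. So Lemma~\ref{lem:typical} gives $\|A^{-1}\|\le2T^2$ and $\|Aw-b\|\le T^{-3/2}/200$ for $w=w(G,b)$, with probability at least $0.999$. When these events and~\eqref{eq:solve} hold, every $i$ satisfies
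\begin{align*}
\ip w{y_i}&\le\|v_{t_1}\|+|\ip{v_{t_2}-v_{t_1}}{y_i}|+2T^2\bigl(\|Aw-b\|+\|Av_{t_2}-b\|\bigr)\\
&\le\sqrt T\Bigl(\tfrac1{50}+CJ\sqrt{\log p/p}+CT^2\sqrt{\Gamma/p}+CT^{-5/2}\Bigr).
\end{align*}
By~\eqref{eq:dim}, the bracket is less than $1/20$ once $T_0$ and $C_0$ are large. The total failure probability is at most $0.005$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We follow the nested scheme of~\cite{Cat}, with the saddle-point SVRG step of~\cite{PB}. In the NC--SC case, put $\widetilde F:=F$. In the NC--C case, put $\mu:=L/(32\kappa)$ and $\widetilde F:=F-\frac\mu2\|y\|^2$. In both cases $L/\mu\asymp\kappa$. Fix a parameter $\gamma\in[\mu,L]$.

\paragraph{Step 1: Gradients from values.}
Restrict to the linear spans of $X$ and $Y$, and project the sample gradients onto them. Then $X\times Y$ has interior points arbitrarily near any feasible $z$. Forward differences at such a point, with a small step, give $\nabla F(z)$ to any prescribed accuracy. This uses at most $d+1$ values, hence at most $3\nu$ rounds.

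\paragraph{Step 2: The inner problem.}
For centers $\bar x\in X$ and $\bar y\in\R^p$, let $z^*(\bar y)=(x^*,y^*)$ be the saddle point on $X\times Y$ of
\[
\widetilde F(x,y)+L\|x-\bar x\|^2-\tfrac\gamma2\|y-\bar y\|^2 .
\]
In this step we use the coordinates $(\sqrt L\,x,\sqrt\gamma\,y)$. The saddle operator $\mathcal B$ is then $1$-strongly monotone and $3L/\gamma$-Lipschitz. Its sample version has mean-square Lipschitz constant at most $L_1:=3\bar L/\gamma$.

An epoch starts from $z_0$ and an estimate $\mathcal B(z_0)+e$. With $s:=1/(16L_1^2)$, it takes $\lceil3/s\rceil$ projected steps, each costing one round:
\[
z_{i+1}=\operatorname{proj}\bigl(z_i-s[\mathcal B(z_0)+e+\mathcal B(z_i;\xi_i)-\mathcal B(z_0;\xi_i)]\bigr).
\]
Let $r_i:=\E\|z_i-z^*\|^2$. Since $z^*=\operatorname{proj}(z^*-s\mathcal B(z^*))$ and the projection is nonexpansive,
\begin{align*}
r_{i+1}&\le(1-s+4s^2L_1^2)r_i+2s^2L_1^2r_0+(s+2s^2)\E\|e\|^2\\
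&\le(1-s/2)r_i+sr_0/8+2s\E\|e\|^2 .
\end{align*}
The epoch therefore ends with mean-square error at most $r_0/2+4\E\|e\|^2$. If $\E\|e\|^2\le\eta^2/16$ in every epoch, then $O(\log(2+r_{\rm init}/\eta^2))$ epochs reduce an initial mean-square error $r_{\rm init}$ to $\eta^2$. We use three implementations.
\begin{enumerate}[label=(\alph*),nosep]
\item With the anchor from Step 1, an epoch costs $O(\nu+\bar L^2/\gamma^2)$ rounds.
\item With a sample average as the anchor, it costs $O(\sigma^2/(\gamma\eta^2)+\bar L^2/\gamma^2)$ rounds.
\item If $\gamma=L$, estimate each $\mathcal B(z_i)$ directly by Step 1. The recursion holds with $L_1=3$, and an epoch costs $O(\nu)$ rounds.
\end{enumerate}

\paragraph{Step 3: Acceleration in the dual variable.}
Fix $\bar x$, and let $(x^\circ,y^\circ)$ be the saddle point of $\widetilde F+L\|x-\bar x\|^2$. The negative of the inner saddle value is, as a function of $\bar y$, the Moreau envelope of a $\mu$-strongly convex function. It is $\gamma$-smooth and $\mu/2$-strongly convex, with minimizer $y^\circ$ and gradient $\gamma(\bar y-y^*(\bar y))$.

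Run Nesterov's method on it from $\bar y_0=0$, with step $1/\gamma$ and momentum $(1-\vartheta)/(1+\vartheta)$, where $\vartheta:=\sqrt{\mu/(2\gamma)}$. By~\cite[Proposition~4]{SLB}, for arbitrary gradient errors $\zeta_i$, the objective gap after $k$ steps is at most
\[
(1-\vartheta)^k\Bigl(\sqrt\gamma\,D+\frac2{\sqrt\mu}\sum_{i\le k}(1-\vartheta)^{-i/2}\|\zeta_i\|\Bigr)^2 .
\]
Here we bounded the initial gap by $\gamma D^2/2$. Step 2 gives $\E\|\zeta_i\|^2\le\gamma\eta^2$.

By strong monotonicity, the distance from $z^*(\bar y_k)$ to $z^*(y^\circ)=(x^\circ,y^\circ)$, in the coordinates of Step 2, is at most $\sqrt\gamma\|\bar y_k-y^\circ\|$. A final inner solve at $\bar y_k$ therefore returns $x'\in X$ with
\[
\bigl(L\,\E\|x'-x^\circ\|^2\bigr)^{1/2}\le C(\gamma/\mu)^{3/2}\eta+2\gamma\mu^{-1/2}D(1-\vartheta)^{k/2}.
\]
Choose $\eta=c(\mu/\gamma)^{3/2}\eps/\sqrt L$ and $k=O(\Lambda\sqrt{\gamma/\mu})$. Then $\E\|x'-x^\circ\|^2\le(\eps/8L)^2$.

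In the NC--SC case, $x^\circ=\bar x^+$. In the NC--C case, regularization lowers the value function by at most $\mu D^2/2$. Strong convexity then gives $L\|x^\circ-\bar x^+\|^2\le\mu D^2/2$, that is, $\|x^\circ-\bar x^+\|\le\eps/(8L)$. In both cases, $\E\|x'-\bar x^+\|^2\le(\eps/4L)^2$.

\paragraph{Step 4: The outer loop.}
Set $x_0=0$, and obtain $x_{i+1}$ from Step 3 with $\bar x=x_i$. The definition of $\phi$ gives
\[
\phi(x_{i+1})\le\phi(x_i)-L\|x_i-x_i^+\|^2+L\|x_{i+1}-x_i^+\|^2 .
\]
Take $N_0:=\lceil8L\Delta/\eps^2\rceil$ steps, and output $x_i$ for a uniform $i<N_0$. Telescoping yields
\[
\E[\SOS(\widehat x)^2]\le4L\Delta/N_0+\eps^2/4\le\eps^2 .
\]

It remains to bound $r_{\rm init}$. By induction, the descent inequality gives $L\,\E\|x_i-x_i^+\|^2\le\E\phi(x_i)-\inf\Phi\le2\Delta$ for $i<N_0$. Start every inner solve at $(x_i,0)$. The minimizer of $\widetilde F(\cdot,y)+L\|\cdot-x_i\|^2$ is $1$-Lipschitz in $y$, so $\|x^*(\bar y)-x^\circ\|\le2D$ for every $\bar y$. Hence $r_{\rm init}\le C(\Delta+LD^2)$, and $O(\Lambda)$ epochs suffice for each solve. The total number of epochs is
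\[
O\bigl(\Lambda^2L\Delta\eps^{-2}\sqrt{\gamma/\mu}\bigr).
\]

\paragraph{Step 5: The three rates.}
Implementation (c) gives the first term in~\eqref{eq:upper}. If $\bar L/\sqrt\nu\le L$, implementation (a) with $\gamma=\max\{\mu,\bar L/\sqrt\nu\}$ gives the second term. Otherwise the second term exceeds the first. Implementation (b) with $\gamma=\mu$ has $\eta\asymp\eps/\sqrt L$ and gives the third term. \qed

\end{document}
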